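# Path Induction with Many Arms: Factored Path Counts and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Path induction evaluates a sequential allocation procedure by counting the paths to each terminal state. With $a$ Bernoulli arms and sample size $n$, it visits on the order of $n^{2a}$ states. We show that the exponent need not depend on $a$ if each arm has an index and a positive weight, determined by its own data, and the procedure chooses among the arms of highest index in proportion to weight. Bounded criteria that are products over the arms can then be evaluated in time polynomial in $a$, $n$ and the number of digits wanted. Sums of these include expected successes and the probability of correct selection by single-arm scores.

Our main result is a converse. Fix any symmetric rule that turns signals reported by the arms, from a finite set, into positive rational allocation probabilities. Consider computing the expected number of successes to within $n^{-a}$. If the rule allocates in proportion to weights, this takes $n^{3+o(1)}$ time. For every other such rule, assuming the exponential time hypothesis, it takes $n^{\Omega(a)}$ time in the worst case over the arms' signal tables. We also show that, when the number of arms is part of the input, evaluating product criteria to a prescribed number of digits is #P-hard for Thompson's rule with uniform priors and for randomized play the winner.

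**Keywords:** adaptive allocation, path counting, bandit problems, index rules, Luce's choice axiom, Thompson sampling, computational complexity

**AMS Classifications:** 62L05, 68Q17, 68Q25, 90C40

## 1 Introduction

An investigator who assigns patients to treatments on the basis of earlier responses needs to know how the design will behave. Typical questions are how many successes to expect and how likely it is that the best treatment will be selected. Hardwick and Stout [8] showed how to answer such questions exactly, for many parameter values, by *path induction*: count the paths to each terminal state once, and reuse the counts. For two Bernoulli arms the counting takes $\Theta(n^4)$ time.

For a fixed number $a$ of arms, however, there are $\Theta(n^{2a})$ states. With ten treatments and one hundred patients there are more than $10^{22}$. Recent exact analyses of adaptive trials [2, 10] still work in the joint state space. Simulation avoids it, but its cost grows exponentially with the number of digits required. We ask which procedures can be evaluated to high accuracy without paying for the joint state space.

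The property that matters is that the odds between two arms should not depend on the data from a third. In the theory of choice this is Luce's axiom [12]. For a broad class of procedures with this property, the path counts factor into single-arm tables, and the exponent of $n$ is a constant.

More surprisingly, among symmetric rules that always give every arm a positive chance, any violation of the axiom destroys this. A single violation, however small, lets the arms pass information to one another through the order in which they are sampled. Under the exponential time hypothesis, the worst-case exponent for accurate evaluation must then grow linearly with $a$. For all of these rules the exponent of path induction is therefore optimal up to a constant factor.

Our algorithms build on known ideas. The decomposition of an index rule by thresholds is familiar from the work of Gittins [7] and Whittle [18]. The closest earlier result is due to Denardo, Feinberg and Rothblum [6]. They compute the expected total linear or exponential utility of a deterministic priority rule in polynomial time. Section 3.1 carries their sweep through the priorities over to the joint terminal distribution at a fixed sample size. The representation of weighted sampling by exponential clocks is due to Athreya and Karlin [1] and to Rubin (see [5]), and an integral formula of the type used here appears for urns in [4]. We know of no earlier converse, and of no earlier hardness result for evaluating Thompson's rule or randomized play the winner.

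Section 2 gives the factorization and Section 3 the algorithms. Section 4 proves the converse. Section 5 treats the two classical rules, and Section 6 gives some extensions. Throughout, arms are independent and Bernoulli, the sample size is fixed, and each response is seen before the next allocation.

## 2 General Case

The state of one arm is $x=(s,f)$, its numbers of successes and failures, and its *level* is $|x|=s+f$. The state of the experiment is $\sigma=(x_1,\dots,x_a)$. It is terminal if $\sum|x_i|=n$. The *path count* $P(\sigma)$ is the sum, over all sequences of arms and outcomes leading to $\sigma$, of the product of the allocation probabilities along the sequence. Thus
$$\Pr(\sigma)=P(\sigma)\prod_i\pi_i(x_i),$$
where $\pi_i(s,f)$ is $p_i^s(1-p_i)^f$, or its integral in a Bayesian analysis with independent priors.

A *product criterion* is a function $C(\sigma)=\prod_iC_i(x_i)$, with each $C_i$ given as a table. Its *value* is its expectation at the end of the experiment. The number of successes is a sum of $a$ product criteria. Suppose that the arm with the highest score is selected, where each score depends on the arm's own state and ties are broken in a fixed order. By splitting on $x_1$, the event that arm 1 is selected becomes a sum of $O(n^2)$ product criteria.

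Call a procedure *separable* if there are indices $I_i(x)$ and weights $w_i(x)>0$, for $|x|\le n$, such that it chooses among the arms maximizing $I_i(x_i)$ with probability proportional to $w_i(x_i)$. The tables may depend on $n$. Examples include:

- Gittins' rule, the myopic rule, and confidence bound rules that depend on the horizon but not on the current time [11];
- alternating allocation ($I=-|x|$) and cyclic play the winner ($I=-f$), with ties broken in a fixed order;
- success-driven urns ($I$ constant, $w=1+s$), and randomization in proportion to any positive function of an arm's estimate and sample size.

For each index value $\lambda$, define the *solo process* of arm $i$ in continuous time. It starts at $(0,0)$. In a state with $I_i(x)>\lambda$ it takes an observation immediately. If $I_i(x)=\lambda$ it takes one after an exponential wait of rate $w_i(x)$. If $I_i(x)<\lambda$, or after $n+1$ observations, it stops.

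Write $Q_i^\lambda(x,t)\pi_i(x)$ for the probability that this process is resting at $x$ at time $t$. Write $R_i^\lambda(x,t)\pi_i(x)$ for the density, on $t>0$, of the time at which it takes an observation from $x$. All outcome sequences leading to $x$ have probability $\pi_i(x)$, so $Q$ and $R$ do not involve the parameters. Moreover,
$$R_i^\lambda(x,t)=\sum_{y:\,I_i(y)=\lambda}Q_i^\lambda(y,t)\,w_i(y)\,e(y,x),\tag{1}$$
where $e(y,x)$ counts the paths from $y$ to $x$ on which every state after $y$ has index above $\lambda$, and $e(y,y)=1$.

**Theorem 2.1** *For a separable procedure and any terminal state $\sigma$,*
$$P(\sigma)=\sum_\lambda\sum_{i=1}^a\int_0^\infty R_i^\lambda(x_i,t)\prod_{j\ne i}Q_j^\lambda(x_j,t)\,dt.\tag{2}$$

*Proof:* Take all $p_i=1/2$, and let the procedure make one extra observation. Let $M_m$ be the largest index present after $m$ observations. Fix $\lambda$, run the $a$ solo processes independently, and merge their observations in order of time.

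While some index exceeds $\lambda$, the procedure samples only arms with such indices. Whatever order it uses, this phase leaves each arm at the first state on its outcome sequence with index at most $\lambda$. These are the observations that the solo processes make at time 0.

After this, by the memoryless property, the next solo process to move is chosen from those at index $\lambda$ in proportion to weight. If its index then rises above $\lambda$, it is the unique leader, and the procedure also stays with it until the index falls again. Hence the merged sequence is a realization of the procedure until all indices are below $\lambda$.

It follows that observation $n+1$ occurs at a positive finite time exactly when $\min_{m\le n}M_m=\lambda$. Consider the event that this minimum is $\lambda$, the terminal state is $\sigma$, and the extra observation is on arm $i$. It occurs exactly when arm $i$ takes an observation from $x_i$ at some $t>0$ while every other arm $j$ rests at $x_j$. By independence, its probability is $2^{-n}$ times the $(\lambda,i)$ term of (2). Summing over $\lambda$ and $i$ finishes the proof. □

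For a product criterion, put
$$\hat Q_j^\lambda(z,t)=\sum_{|x|\le n}Q_j^\lambda(x,t)\,\pi_j(x)\,C_j(x)\,z^{|x|},$$
and define $\hat R_i^\lambda$ in the same way. By (2), the value of the criterion is
$$[z^n]\ \sum_\lambda\sum_i\int_0^\infty \hat R_i^\lambda(z,t)\prod_{j\ne i}\hat Q_j^\lambda(z,t)\,dt,\tag{3}$$
where $[z^n]$ extracts a coefficient. The joint states have disappeared.

## 3 Evaluating Separable Procedures

### 3.1 Index Procedures

Suppose that ties between arms are broken in a fixed order. Replacing indices by ranks, we may assume that all the numbers $I_i(x)$ are distinct. Each threshold is then $\lambda=I_i(y)$ for exactly one pair $(i,y)$, and only arm $i$ moves after time 0.

For $j\ne i$, $Q_j^\lambda(x,t)$ is therefore constant in $t$. It counts the paths to $x$ whose index first falls below $\lambda$ at $x$. The integral $\int R_i^\lambda(x,t)\,dt$ counts the paths to $x$ whose smallest index occurs at $y$. Each of these tables is found by a one-arm path induction in $O(n^2)$ operations.

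The algorithm in Figure 1 keeps one polynomial per arm at the leaves of a balanced binary tree. Each internal node holds the product of its children, truncated at degree $n$.

```
for all arms j, leaf(j) = C_j(0,0);  build the tree
value = 0
for all pairs (i,y), in decreasing order of λ = I_i(y)
    leaf(i) = integral of R-hat for arm i at λ;  update its ancestors
    value = value + coefficient of z^n at the root
    leaf(i) = Q-hat for arm i just below λ;  update its ancestors
```

Figure 1: Evaluating an Index Procedure

**Theorem 3.1** *For a separable procedure with distinct indices, any product criterion can be evaluated exactly using*

| Arithmetic operations | Space |
|---|---|
| $O(n^4\,a\log a)$ | $O(n^2a)$ |

*Proof:* The polynomial $\hat Q_j^\lambda$ changes only when $\lambda$ passes an index of arm $j$, so Figure 1 accumulates exactly the terms of (3). There are $O(an^2)$ thresholds. Each requires two one-arm tables and $O(\log a)$ polynomial products, and each of these costs $O(n^2)$. Sorting the thresholds costs less. Only the input, the tree and the current one-arm table are stored. □

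### 3.2 Random Allocation

In general the integrals in (3) must be computed. Scale the weights to lie in $[1,\kappa]$. One set of nodes will serve for all terminal states, by applying the trapezoidal rule (see [14]) to $\log t$.

For an integer $b\ge1$, put $h=(b(n+1+b))^{-1/2}$ and $t_l=e^{lh}$. Retain the nodes from the last one below $2^{-b-3}/(a\kappa)$ to the first one above $2(n+b+4)$. Their number is
$$\nu=O\big(\sqrt{b(n+b)}\,(b+\log(a\kappa n))\big).$$

**Lemma 3.2** *Let $g$ be the density of a sum of $d$ independent exponential variables with rates in $[1,a\kappa]$, where $1\le d\le n+1$. Then $|h\sum_lt_lg(t_l)-1|\le2^{-b-1}$.*

*Proof:* The sum of $d$ unit exponentials is independent of their proportions. Hence the variable in question has the form $GV$, where $G$ is gamma with shape $d$ and $V\in[1/(a\kappa),1]$ is independent of $G$. It suffices to treat constant $V$. Then $e^ug(e^u)$ is a translate of $\psi(u)=\exp(du-e^u)/\Gamma(d)$.

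Rotating the contour in Euler's integral through an angle $\vartheta\in(0,1]$ bounds the Fourier transform:
$$|\hat\psi(\omega)|=\frac{|\Gamma(d+\mathrm i\omega)|}{\Gamma(d)}\le\frac{e^{-\vartheta|\omega|}}{\cos^d\vartheta}\le e^{d\vartheta^2-\vartheta|\omega|}.$$
Take $\vartheta=bh$. By Poisson summation, the sum over all integers $l$ differs from 1 by at most $2\sum_{m\ge1}e^{b-2\pi mb}<2^{-b-3}$.

The density $\psi$ is unimodal with mode $\log d$. The omitted nodes therefore contribute at most $\Pr(G\le2^{-b-3})+\Pr(G\ge2(n+b+4))$. Each term is at most $2^{-b-3}$, the second because $Ee^{G/2}=2^d$. □

**Theorem 3.3** *Consider a separable procedure and a product criterion with $|C_i|\le1$, all tables being rational.*

*(i) The value can be found to within $2^{-b}$ in time polynomial in $a$, $n$, $b$ and the bit length of the tables.*

*(ii) If the index is constant, $a$ and $\kappa$ are fixed, and $b=O(\log n)$, then $n^3\log^{O(1)}n$ operations on numbers of $O(\log n)$ bits suffice.*

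*Proof:* The proof of Theorem 2.1 shows that the $(\lambda,i)$ integrand of (2) is proportional to the density of the time of observation $n+1$ on a certain event. Given the sequence of arms and outcomes, this time is a sum of the kind in Lemma 3.2. So the quadrature gives every $P(\sigma)$ with relative error at most $2^{-b-1}$. Applied to (3), it has absolute error at most $2^{-b-1}$.

It remains to find the distribution of each solo process at each node, after which (1) gives $R$. Errors in total variation add over the arms, and $\sum_xR_i^\lambda(x,t)\pi_i(x)\le\kappa(n+1)$. Hence accuracy $2^{-b'}$ is enough, where $b'=b+O(\log(an\kappa b))$.

The solo process is a Markov chain on $O(n^2)$ states with exit rates at most $\kappa$. Its initial distribution and its generator $\mathcal G$ come from one-arm path inductions. For (i), choose the least $j\ge0$ with $2^j\ge2\kappa t$, compute $\exp(2^{-j}t\mathcal G)$ by its Taylor series, and square $j$ times. The exact matrices are stochastic, so each squaring at most triples a small error. Polynomially many bits therefore suffice.

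For (ii), advance the distribution from one node to the next by
$$e^{\tau\mathcal G}=\sum_{m\ge0}e^{-\kappa\tau}\frac{(\kappa\tau)^m}{m!}\,(\mathrm{Id}+\mathcal G/\kappa)^m,$$
truncated after $O(\kappa\tau+b')$ terms. In all there are $O(n+\nu b')$ sparse matrix-vector products, each costing $O(n^2)$. Forming and multiplying the polynomials in (3) costs a further $O(\nu n^2)$. □

## 4 Other Randomization Rules

A *rule* on $a$ arms consists of a finite set $\Sigma$ of *signals* and, for each $u\in\Sigma^a$, a probability vector $\Phi(u)$ with positive rational entries. We require symmetry: permuting the coordinates of $u$ permutes those of $\Phi(u)$ in the same way. A *$\Phi$-procedure* is given by tables $u_i(x)\in\Sigma$. In state $\sigma$ it chooses arm $i$ with probability $\Phi_i(u_1(x_1),\dots,u_a(x_a))$.

The rule is *proportional* if $\Phi_i(u)=w(u_i)/\sum_jw(u_j)$ for some positive function $w$. Many natural rules are not. For example, with three or more arms, mixing a nonuniform proportional rule with equal randomization gives a rule that is not proportional.

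We use the exponential time hypothesis (ETH) in the following form, which is equivalent to the usual one by [9]: there is a $\delta>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in deterministic time $O(2^{\delta m})$.

**Theorem 4.1** *Fix a rule $\Phi$ on $a\ge4$ arms and a rational parameter vector $p$. Consider the problem of computing, from $n$ and the tables $u_i$, the expected number of successes to within $n^{-a}$.*

*(i) If $\Phi$ is proportional, the problem can be solved in time $n^3\log^{O(1)}n$.*

*(ii) Suppose that $\Phi$ is not proportional, that $p=(\frac12,\dots,\frac12,\frac34,\frac14)$, and that ETH holds. If the problem can be solved in time $O(n^\gamma)$ with $\gamma\ge3$, then $\gamma>\delta(a-2)/36$.*

Path induction uses $O(n^{2a})$ operations for every rule, so the best exponent in case (ii) is $\Theta(a)$.

Part (i) follows from Theorem 3.3(ii). For part (ii), each arm will use its random outcomes to pick a partial truth assignment. Two arms with compatible assignments will show certain signals at the same moment, and the failure of proportionality will shift one of them in time. That shift is needed for the next such meeting to occur. The last meeting then occurs only if all assignments are compatible, and it changes the expected allocation.

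In the rest of this section, constants may depend on $\Phi$ but not on the formula.

### 4.1 Interference

Choose a signal $o$. Call an arm *quiet* when it shows $o$, and *loud* otherwise. If $u$ has a quiet coordinate $j$, put $\rho_i(u)=\Phi_i(u)/\Phi_j(u)$; by symmetry the choice of $j$ is immaterial. If it has none, put $\rho_i(u)=\Phi_i(u)$. Let $w(v)=\rho_1(v,o,\dots,o)$, so that $w(o)=1$. The *speed* of arm $i$ is $\rho_i(u)/w(u_i)$. Quiet arms always have speed 1.

**Lemma 4.2** *If $\Phi$ is not proportional, one can choose $o$, an integer $r$ with $2\le r\le a-1$, and loud signals $v_1,\dots,v_r$ with the following properties. When fewer than $r$ arms are loud, all speeds are 1. When the loud arms show exactly $v_1,\dots,v_r$, their speeds $g_1,\dots,g_r$ satisfy $g_1\ne1$.*

*Proof:* Suppose that, for every $o$, all speeds are 1 whenever some arm is quiet. Then $\Phi_i(u)/\Phi_j(u)=W(u_i,u_j)$ for some function $W$ and all $i\ne j$. Giving a third arm a fixed signal $o$ shows that $W(v,v')=W(v,o)/W(v',o)$. Hence $\Phi$ is proportional.

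So for some $o$ there is a vector with a quiet arm and a speed other than 1. Take such a vector with the fewest loud arms. It has at least two, by the definition of $w$. □

Fix the sequence of outcomes on each arm, called its *tape*. Let $u_{ij}$ be the signal that arm $i$ shows after $j$ observations, with $u_{ij}=o$ for $j>n$. Give the arm a clock $\xi_i(t)$ that starts at 0 and runs at the arm's current speed. Let the arm take its $N$th observation when its clock reaches $\sum_{j<N}X_{ij}/w(u_{ij})$, where the $X_{ij}$ are independent unit exponentials. Arm $i$ is then sampled at rate $\rho_i$, so the order of the observations follows the $\Phi$-procedure. Call $\sum_{j<N}1/w(u_{ij})$ the *nominal time* of level $N$.

### 4.2 The Procedures

**Labels.** Let $k=a-2$. As is usual in such reductions [3], divide the $m$ clauses into $k$ groups of at most $\lceil m/k\rceil$ clauses. Let $M\ge8^{\lceil m/k\rceil}$ be the least such multiple of a fixed even integer, chosen so that the lengths below are integers. Put
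$$L=M^{12},\qquad \ell=M^7,\qquad \Delta=M^{13/2},\qquad H=M^5,\qquad n=2aL.$$
For each group, list the assignments to its variables that satisfy it, repeating entries until the list has length $M$. If there are none, the formula is unsatisfiable.

The *label* of a state $(s,f)$ of arm $i\le k$ is the integer nearest to $(s-f)/H$, reduced modulo $M$. It names an entry of list $i$. The state is *central* if $s-f$ is within $H/4$ of a multiple of $H$. The formula is satisfiable exactly when some vector of labels is *consistent*, meaning that its assignments agree pairwise on shared variables.

**Blocks.** Choose pairs of arms $\Pi_1,\dots,\Pi_{K+1}$ so that consecutive pairs share exactly one arm, as follows. The pairs $\Pi_1,\dots,\Pi_{K_0}$ lie in $\{1,\dots,k\}$ and include every such pair, with $1\in\Pi_{K_0}$. Then set $K=K_0+k+1$ and
$$\Pi_{K_0+i}=\{i,a-1\}\ \ (1\le i\le k),\qquad \Pi_K=\{1,a-1\},\qquad \Pi_{K+1}=\{a-1,a\}.$$

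For each $e\le K$ there is a *block*, with $r$ participating arms that are assigned the signals $v_1,\dots,v_r$. Both arms of $\Pi_e$ participate. The arm in $\Pi_e\cap\Pi_{e+1}$ is assigned $v_1$, and the other arm of $\Pi_{e+1}$ does not participate. This is possible because $2\le r\le a-1$. Put $g_{ie}=g_l$ if arm $i$ is assigned $v_l$ in block $e$, and $g_{ie}=1$ if it does not participate. Then
$$g_{ie}\ne g_{je}\quad\text{when }\{i,j\}=\Pi_{e+1}.\tag{4}$$

**Appointments.** Let $\tau_e=B^{K-e}\ell$, where the constant integer $B\ge2$ is chosen below. Let $Z$ be a large constant multiple of $\tau_1$. The times $L+Z,\,L+2Z,\dots,L+KMZ$ are *slots*. They are allotted in order, $M$ to each block, and numbered from 0 within a block. Let $T=L+(KM+1)Z$.

For a participant $i$ of block $e$, the *appointment* for the slot at time $c$ is the interval
$$[\,c+d_{ie},\ c+d_{ie}+g_{ie}\tau_e\,),\qquad\text{where}\quad d_{ie}=\sum_{e'<e}(g_{ie'}-1)\tau_{e'}.$$
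A participant outside $\Pi_e$ keeps all $M$ appointments of the block. An arm in $\Pi_e$ is meant to keep just one.

Any such choice of appointments determines a sequence of signals. An appointment of length $\tau$ with signal $v$ becomes $w(v)\tau$ levels showing $v$, and a gap of length $\tau$ becomes $\tau$ quiet levels. The appointments are then exactly the intervals of nominal time in which the arm is loud. The levels occupied by an appointment do not depend on the choices made in other blocks. For large $Z$, different appointments of an arm occupy disjoint ranges of levels. All of them lie in an interval $[L,L+D]$ with $D=O(M^8)$.

The tables can now be defined. An arm in $\Pi_e$, at a level belonging to one of its appointments in block $e$, is loud exactly when its current state *designates* that slot. Designations depend on $k+1$ switches, numbered $0,\dots,k$.

- In a block $e\le K_0$, each arm of $\Pi_e$ designates the slot whose number encodes the values that its label gives to the variables shared by the two groups.
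- In block $K_0+i$, with $1\le i\le k$, arm $a-1$ designates slot 0. Arm $i$ designates slot 0 if switch $i$ is on and its state is central, and slot 1 otherwise.
- In block $K$, arm $a-1$ designates slot 0. Arm 1 designates slot 0 if switch 0 is on, and slot 1 otherwise.

This gives $2^{k+1}$ procedures, one for each setting of the switches. Let $N_i$ be the final sample size of arm $i$, and let $Y=N_{a-1}-N_a$. The expected number of successes is $\sum p_iEN_i=n/2+EY/4$. So $2^{k+1}$ evaluations determine
$$\mathcal D=\sum_{\text{settings}}(-1)^{\text{number of switches off}}\;EY$$
to within $O(n^{-a})$.

### 4.3 Analysis

Given the tapes, call the exponentials *good* if
$$\Big|\sum_{j<N}(X_{ij}-1)/w(u_{ij})\Big|\le\Delta$$
for all arms, all $N\le n$ and all settings. Since $\Delta^2/n=\Theta(M)$, Bernstein's inequality shows that this fails with probability $e^{-\Omega(M)}$, uniformly in the tapes.

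A *meeting* is a period in which all $r$ participants of a block are loud. A block is *regular* if neither arm of its pair changes its designation over the levels of the block.

**Lemma 4.3** *For suitable $B$ and $Z$, and all large $M$, the following holds. Suppose that the exponentials are good and that each arm $i\le k$ has a constant label on the levels $[L,L+D]$. Then by time $T$ all loud levels have been passed and fewer than $n$ observations have been made. Speeds differ from 1 only in meetings, and meetings in block $e$ last $O(\tau_e)$ in total. Furthermore:*

*(a) If the labels are inconsistent, or switch 0 is off, there is no meeting in block $K$.*

*(b) Suppose that the labels are consistent and arms $1,\dots,k$ are central throughout $[L,L+D]$. If all switches are on, block $K$ has a meeting of length $\ell+O(\Delta)$. Otherwise it has none.*

*Proof:* Only blocks $K_0+1,\dots,K_0+k$ can be irregular. In an irregular block $e$, one arm shows parts of two appointments. This displaces its later nominal times by $O(\tau_e)$. Since $\sum\tau_e\le2\tau_1$, an arm is loud for the slot at $c$ only while its clock reads $c+O(\tau_1)$. These implied constants do not depend on $B$ or $Z$.

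As long as $|\xi_i(t)-t|\le Z/4$ for all $i$, loud periods belonging to different slots are therefore disjoint in real time, provided $Z/\tau_1$ is large. By Lemma 4.2, speeds then differ from 1 only in meetings. A meeting in block $e$ needs both arms of $\Pi_e$, and these are loud for time $O(\tau_e)$ in that block. Hence $|\xi_i(t)-t|=O(\tau_1)$, and for large $Z/\tau_1$ the bound $Z/4$ is never reached. At time $T$ each arm has passed its loud levels and is at level $L+O(M^8)<2L$. This proves the first assertions.

Define the *lateness* $\epsilon_{ie}$ of arm $i$ to be $d_{ie}$, plus its displacement from earlier irregular blocks, minus the value of $\xi_i(t)-t$ just before block $e$. In a regular block, until a meeting occurs, the arm begins an appointment for the slot at $c$ at real time $c+\epsilon_{ie}$, to within $\Delta$. Initially $\epsilon_{i1}=0$. There is a constant $A$, independent of $B$ and $Z$, for which the following three facts hold.

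1. In every block, $|\epsilon_{i,e+1}-\epsilon_{ie}|\le A\tau_e$. This follows from the bounds above.

2. Suppose that block $e$ is regular, its two designations agree, and all $\epsilon_{ie}=O(\Delta)$. The participants then become loud within $O(\Delta)$ of one another, and each has $g_{ie}\tau_e+O(\Delta)$ of clock time to cover at speed $g_{ie}$. So the meeting lasts $\tau_e+O(\Delta)$, and all $\epsilon_{i,e+1}=O(\Delta)$.

3. Suppose that block $e$ is regular, and that either the designations differ or the latenesses of the arms of $\Pi_e$ differ by more than $A\tau_e$. Those two arms are then never loud together in the block. There is no meeting, and $\epsilon_{i,e+1}=\epsilon_{ie}+(g_{ie}-1)\tau_e$ for every arm $i$.

Suppose that the blocks before $e$ are regular, that the designations first differ in block $e_0<e$, and that blocks $e_0,\dots,e-1$ have no meeting. For $\Pi_e=\{i,j\}$, facts 2 and 3 give
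$$\epsilon_{ie}-\epsilon_{je}=\sum_{e'=e_0}^{e-1}(g_{ie'}-g_{je'})\tau_{e'}+O(\Delta).$$
The coefficients lie in a fixed finite set, and the last is nonzero by (4). For large $B$ the first nonzero term dominates. Since $\Delta=o(\ell)$, there is a $c_0>0$, independent of $B$, such that
$$|\epsilon_{ie}-\epsilon_{je}|\ge c_0\tau_{e-1}=c_0B\tau_e.\tag{5}$$
Take $B$ so large that also $c_0B>5A$. By fact 3 and induction, no meeting occurs after the first disagreement for as long as the blocks remain regular. Together with fact 2, this proves (b).

If the labels are inconsistent, then $e_0\le K_0$. So (5) holds at $e=K_0+1$, for arms 1 and $a-1$. By fact 1, the later blocks change the difference of their latenesses by at most $4A\tau_{K_0+1}$. At block $K$ it therefore still exceeds $A\tau_K$. Since $\Pi_K=\{1,a-1\}$, fact 3 excludes a meeting. Fact 3 also excludes one if switch 0 is off. This proves (a). □

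*Proof of Theorem 4.1(ii):* First fix tapes on which the labels are constant. Let $Y(T)$ be the difference between the sample sizes of arms $a-1$ and $a$ at time $T$. Once all loud levels have been passed, allocation is uniform and this difference is a martingale. Hence, given the tapes,
$$EY=E[\,Y(T);\ \text{good exponentials}\,]+O(ne^{-\Omega(M)}).$$

Compare two settings that differ only in switch 0, using the same good exponentials. They agree until block $K$, and the signal sequences of arms $a-1$ and $a$ are the same in both. If there is no meeting in block $K$, they give exactly the same $Y(T)$. If turning the switch on causes a meeting of length $\tau$, it advances the clock of arm $a-1$ by $(g_1-1)\tau$ and leaves that of arm $a$ unchanged. It therefore changes $Y(T)$ by $(g_1-1)\tau+O(\Delta)$.

Now average over the tapes. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(M)}$, the value of $s-f$ on each arm $i\le k$ stays within $H/\sqrt M$ of its value at level $L$ throughout $[L,L+D]$. Discard the exceptional tapes. An arm that is central at some level of this interval then has a constant label on all of it. The remaining tapes fall into four classes.

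| Tapes | Conditional value of $\mathcal D$ |
|---|---|
| 1. Some arm $i\le k$ is never central | $0$, since switch $i$ has no effect |
| 2. Not in class 1, labels inconsistent | $O(ne^{-\Omega(M)})$ |
| 3. Labels consistent, arms $1,\dots,k$ always central | $(g_1-1)\ell+O(\Delta)$ |
| 4. All others (labels consistent, some arm only sometimes central) | $O(\ell)$ |

The last three entries follow from Lemma 4.3 and the comparison above. If the formula is unsatisfiable, only classes 1 and 2 occur, and $\mathcal D=O(ne^{-\Omega(M)})$.

Suppose that it is satisfiable. Fix an arm $i\le k$ and a label $v\in\{0,\dots,M-1\}$, and recall that $MH=\sqrt L$. By the local limit theorem, $s-f$ at level $L$ lies within $H/8$ of $vH$ with probability $\Omega(1/M)$. The arm is then always central, with label $v$.

To have label $v$ and be only sometimes central, the arm must at level $L$ have $s-f$ within $H/\sqrt M$ of $vH\pm H/4$, modulo $\sqrt L$. Each residue modulo $\sqrt L$ has probability $O(L^{-1/2})$, by unimodality of the binomial distribution. So this has probability $O(M^{-3/2})$.

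The tapes are independent. Hence, for each consistent label vector, class 4 is less likely than class 3 by a factor $O(M^{-1/2})$, and class 3 has probability $\Omega(M^{-k})$. It follows that $|\mathcal D|=\Omega(\ell M^{-k})$.

An error of $O(n^{-a})$ therefore does not prevent us from deciding satisfiability when $m$ is large. The tables can be written in time $O(n^3)$, and $n=O(2^{36m/k})$. An $O(n^\gamma)$ algorithm with $\gamma\ge3$ would decide the formula in time $O(2^{36\gamma m/k})$. ETH forces $36\gamma/k>\delta$. □

## 5 Thompson's Rule and Randomized Play the Winner

Theorem 4.1 is a worst case over tables, so it does not apply to any single procedure. We now treat two classical procedures directly.

*Thompson's rule* [13], with uniform priors, draws once from each arm's posterior distribution and samples the arm with the largest draw. In *randomized play the winner* for $a$ arms [17], the arm is drawn with replacement from an urn that starts with one ball of each type. A success adds one ball of the same type, and a failure adds $1/(a-1)$ of a ball of each other type.

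**Theorem 5.1** *For either procedure, with all $p_i=1/2$, the following problem is #P-hard under polynomial-time Turing reductions. Given $a$, $n$ and $b$ in unary, and a product criterion with rational $C_i(x)\in[0,1]$, find its value to within $2^{-b}$.*

*Proof:* We compute the permanent of an $m\times m$ matrix $(\mathsf M_{ij})$ of zeros and ones, which is #P-hard [15].

*Exact values.* For both procedures, every allocation probability has a denominator dividing $(a+n)!$. For Thompson's rule this holds because the probability is the integral over $[0,1]$ of an integer polynomial of degree less than $a+n$. So polynomially many bits determine the value exactly.

We may also allow arbitrary rational tables. For small $y$ the tables $\frac12+yC_i$ lie in $[0,1]$. Their value is a polynomial in $y$, and its coefficient of $y^a$ is the value for the tables $C_i$. Hence we can compute $V_n=\sum_{\sigma\text{ terminal}}P(\sigma)\prod_iC_i(x_i)$ exactly.

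*Weak interaction.* Take $m$ *left* arms, $m$ *right* arms and $S$ *idle* arms. For an idle arm, let $C_i$ be the indicator of $(0,0)$, so that only paths avoiding the idle arms count. After $t$ observations on such a path, a non-idle arm $i$ is chosen with probability
$$\chi_t\,w(x_i)\Big[1+\sum_J\varepsilon(x_i;x_J)\Big].\tag{6}$$
Here $J$ ranges over the nonempty sets of other non-idle arms. As $S\to\infty$ with the states fixed,
$$\varepsilon(x_i;x_J)=O(S^{-|J|}),\qquad S\,\varepsilon(x_i;x_j)\to\alpha(x_i)\beta(x_j).\tag{7}$$

For the urn, take $\chi_t=1/(a+t)$, $w=1+s$ and $\varepsilon(x_i;x_j)=f_j/((1+s_i)(a-1))$, with $\varepsilon=0$ for $|J|>1$. Thus $\alpha=1/(1+s)$ and $\beta=f$.

For Thompson's rule, let $G_x$ be the beta$(f+1,s+1)$ distribution function. The allocation probability is
$$\int_0^1G_{x_i}'(u)\,(1-u)^S\prod_{j\ne i}\big(1-G_{x_j}(u)\big)\,du,$$
where the product is over non-idle arms. Take $\chi_t=1$ and $w(x)=\int G_x'(u)(1-u)^S\,du=\Theta(S^{-f-1})$. Then $\varepsilon(x_i;x_J)=E\prod_{j\in J}(-G_{x_j}(U))$, where $U$ is beta$(f_i+1,s_i+S+1)$. Now $EU\sim(f_i+1)/S$ and $EU^l=O(S^{-l})$. Also $G_x(u)=(s+1)1_{\{f=0\}}u+O(u^2)$. So (7) holds with $\alpha=f+1$ and $\beta=-(s+1)1_{\{f=0\}}$.

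*Matchings.* Weight a one-arm path by the product of $w$ over the states that it leaves. Let $\Omega(x)$ be the total weight of the paths to $x$. Let $\mu_x$ be the law of a path to $x$, chosen in proportion to weight, whose steps are timed by the order statistics of $|x|$ uniform variables on $[0,1]$. Independent timed paths make all interleavings equally likely. Hence
$$P(\sigma)=n!\,\prod_{t<n}\chi_t\ \prod_i\frac{\Omega(x_i)}{|x_i|!}\ \int F\ \prod_id\mu_{x_i},$$
where $F$ is the product, over all steps, of the bracket in (6).

For each non-idle arm choose a function $\eta_i$, supported on levels at most $m+2$ and independent of $S$, with $\sum_x\eta_i(x)=0$. Put $C_i(x)=\eta_i(x)|x|!/\Omega(x)$, $\mu_i=\sum_x\eta_i(x)\mu_x$ and $n^*=2m(m+2)$. Then
$$V(S):=\sum_{n\le n^*}\frac{V_n}{n!\prod_{t<n}\chi_t}=\int F\ \prod_id\mu_i .$$

Expand $F$ by choosing, for the $l$th step of each arm, either 1 or one term $\varepsilon$. Interpret $\varepsilon$ as 0 if that step does not exist. Each $\mu_i$ has total mass zero, so a product integrates to zero unless it involves all $2m$ arms. A factor $\varepsilon(x_i;x_J)$ involves $|J|+1\le2|J|$ arms and is $O(S^{-|J|})$. Thus $V(S)=O(S^{-m})$. Only products of $m$ factors on disjoint pairs of arms contribute at order $S^{-m}$.

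The laws $\mu_x$ converge as $S\to\infty$. For the urn they are constant, and for Thompson's rule they concentrate on the path with all successes first. Under the limit law, let $A_x(\tau)\,d\tau$ be the expected sum of $\alpha$ over the states left during $d\tau$. Let $B_x(\tau)$ be the mean of $\beta$ at time $\tau$. Put $A_i=\sum\eta_i(x)A_x$ and $B_i=\sum\eta_i(x)B_x$. We obtain
$$\lim_{S\to\infty}S^mV(S)=\sum_{\text{perfect matchings}}\ \prod_{\{i,j\}}\int_0^1(A_iB_j+A_jB_i)\,d\tau.\tag{8}$$

*Choice of $\eta$ for Thompson's rule.* The states $(N,0)$ and $(N-1,1)$ both have $A=N$, while $(N-2,2)$ has $A=N+N\tau^{N-1}$. Give right arm $j$, for $1\le j\le m$, the function $\eta=1_{(j-1,1)}-1_{(j,0)}$. The two paths differ only in their last state, so $A_j=0$ and $B_j=(j+1)\tau^j$.

For the left arms use combinations of $1_{(N-2,2)}-1_{(N,0)}$ with $2\le N\le m+1$. Then $A_i$ can be any rational combination of $\tau,\dots,\tau^m$. The Gram matrix of these monomials is invertible, so we can arrange that $\int A_iB_j=\mathsf M_{ij}$. Two right arms have weight zero in (8). Every contributing matching therefore joins left arms to right arms, and (8) is the permanent.

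*Choice of $\eta$ for the urn.* For the left arms use combinations of $1_{(N,0)}-1_{(0,0)}$ with $1\le N\le m+2$. These have $B=0$ and
$$A=\sum_{l<N}\binom N{l+1}\tau^l(1-\tau)^{N-1-l}=\frac{1-(1-\tau)^N}{\tau}.$$
So $A_i$ can be any rational polynomial of degree at most $m+1$.

Give right arm $j$ the function $1_{(1,j)}-1_{(0,0)}$. A path to $(1,j)$ gains a factor 2 for each failure after the success. Integrating over the time $v$ of the success, $B_j'(\tau)$ is a positive multiple of
$$\int_0^1(2-v)^{j-1}\big(1+1_{\{v<\tau\}}\big)\,dv.$$
Hence $B_j$ is a polynomial of degree exactly $j+1$. The $B_j$ are linearly independent, so again we can arrange that $\int A_iB_j=\mathsf M_{ij}$. Two left arms have weight zero, and (8) is the permanent.

*Taking the limit.* We need a polynomial $W(S)$, computable in polynomial time and nonzero at positive integers, such that $WV$ is a polynomial. For the urn, take $W=(S+2m-1)^{n^*}$.

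For Thompson's rule, expand the integrands in powers of $1-u$. Each allocation probability, and each $w(x)$, is then a linear combination of the numbers $1/(S+l)$ with $1\le l\le n^*+2m+1$. Let $\Lambda$ be the product of these $S+l$, and take
$$W=\Lambda^{n^*}\prod_{|x|\le m+2}\big(\Lambda^{|x|}\Omega(x)\big)^{2m}.$$

In both cases $\deg W$ is polynomial in $m$. Since $V=O(S^{-m})$, the degree of $WV$ is at most $\deg W-m$. Evaluations at $S=1,\dots,\deg W$ determine $WV$ by interpolation, and hence determine the limit (8). □

## 6 Extensions

### 6.1 Multiple Evaluations

Suppose that $p_1=p+\theta$, with $\theta$ fixed, and that all other arms have success probability $p$. The probability of correct selection is a polynomial in $p$ of degree at most $n$. For an index procedure with selection by single-arm scores, $n+1$ exact evaluations therefore determine the entire curve. This gives the analogue of Figure 1 of [8], for any number of arms, in polynomial time.

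If the indices do not depend on the sample size, the lower coefficients at the root in Figure 1 give the values for all smaller sample sizes in the same run.

### 6.2 Indices That Depend on Time

Theorem 3.1 allows the index to depend on the horizon, but not on the current time. Allowing the latter makes exact evaluation #P-hard.

Given a graph on $k$ vertices, use one arm with $p_i=1/2$ for each vertex, and an extra arm whose index is always $1/2$. At time $i\le k$, give arm $i$ index 1. At time $k+j$, give index 1 to each endpoint of edge $j$ that has had a success. All other indices are 0, and the experiment ends after the last edge.

An arm that fails its first trial is never used again. So the extra arm goes unused exactly when the arms that succeed on their first trials form a vertex cover. The probability of this is $2^{-k}$ times the number of vertex covers, which is #P-hard to compute [16].

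## 7 Final Remarks

For separable procedures, adding arms to an accurate analysis has only polynomial cost. Among the rules of Section 4, and assuming ETH, proportional allocation is exactly the property that keeps the exponent bounded. This bears on design. A designer who wants every arm to retain some chance of assignment can bound the ratio of the weights, which preserves the factorization. Mixing the rule with equal randomization serves the same purpose, but makes worst-case evaluation hard.

The lower bounds concern high accuracy, and do not limit the use of simulation for a few digits. Theorem 4.1 does not classify rules that are asymmetric or that assign probability zero. Theorem 5.1 leaves open the complexity of the expected number of successes under Thompson's rule, and it does not exclude a running time of $2^{O(a)}n^{O(1)}$ for that rule. The algorithms have been analyzed here but not implemented.
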